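# Worst-Case Transition in k-SAT under the Best Elimination Order

Claude

*Autonomous unpublished manuscript*

***Abstract.***
Davis–Putnam elimination on a CNF-formula with $n$ variables never holds more than $3^n$ distinct clauses. It never holds more than $2^n$ if each intermediate formula is replaced by a smallest equivalent CNF. For every $\varepsilon>0$ and all large $n$, I construct a satisfiable 4-CNF-formula with $O_\varepsilon(n)$ clauses on which every elimination order nearly reaches both ceilings. It produces $3^{(1-\varepsilon)n}$ clauses although tautologies and subsumed clauses are removed, and $2^{(1-\varepsilon)n}$ clauses even with optimal rewriting. Conversely, some order stays exponentially below both ceilings for every 3-CNF-formula, and for formulae of any width with a bounded ratio of clauses to variables. For the worst order, $m$ clauses and any width bound $k\ge3$, the largest possible number of unsubsumed clauses is $\min\{2^m,(3/2)^m(4/3)^n,3^n\}$ up to a factor $2^{o(n)}$.

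### *Introduction.*

A satisfiability problem is commonly described by three numbers: $m$ clauses, $n$ variables, and at most $k$ literals per clause. One would like to read off from them whether a given procedure will find the problem easy or hard. Schuh [1] examined this question for the elimination procedure of Davis and Putnam [2], which he calls SPLIT. In his heuristic recursion the multiplication of clauses competes with the loss of tautological and redundant ones. He finds a sharp boundary, fitted by $m\sim n^{1.95}$ for $k=3$, and an easy region which widens as $k$ grows. He also asks whether such a boundary survives a change of the procedure.

Here I determine how much the loss of clauses can be guaranteed to achieve. The procedure may use the best elimination order for each formula, and in a second version it may also rewrite every intermediate formula optimally. The two versions turn out to have the same boundary. In the worst case they save only a subexponential factor over their trivial ceilings exactly when $k\ge4$ and $m/n\to\infty$. Outside this region an exponential factor can be saved, though the cost may still be exponential.

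Exponential lower bounds under every order go back to Galil [3], and for random formulae they follow from Chvátal and Szemerédi [4]. The strongest bounds of this kind that I know come from regular resolution. They have the form $2^{(1-\varepsilon_k)n}$, where $\varepsilon_k\to0$ as $k\to\infty$ [5, 6]. Upper bounds in terms of induced width are due to Dechter and Rish [7].

The numbers $3^n$ and $2^m$ are familiar from the counting of prime implicants [8, 9]. Conversion of a short CNF into a DNF can require size $2^{n-o(n)}$ [10]. These extremal results do not concern the choice of an elimination order. The computational problem of finding the size of a formula after elimination is studied by Liberatore [11].

### *Algorithm.*

A clause is a set of literals without a complementary pair. A formula is a set of clauses, so identical clauses count once. It is a $k$-CNF if no clause has more than $k$ literals. SPLIT proceeds as follows.

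Step 1: Choose a variable $v$ which has not been eliminated yet.

Step 2: Replace the clauses $v\vee Y_i$ and $\bar v\vee Z_j$ by all the disjunctions $Y_i\vee Z_j$.

Step 3: Repeat until no variable is left.

Two mechanisms limit the growth:

> (i) orthogonality: a disjunction containing a complementary pair is discarded;
>
> (ii) redundancy: a clause properly containing another clause is discarded.

The pure literal rule and the unit clause rule amount to particular choices in step 1.

After a set $S$ of variables has been eliminated from $F$, the current formula is equivalent to $\exists S\,F$. I use two measures of its size.

- $N_3(F,S)$ is the number of clauses left when (i) and (ii) are applied exhaustively. By Lemma 1 below it does not depend on the order within $S$, and omitting (ii) cannot give fewer clauses.
- $N_2(F,S)$ is the least number of clauses in any CNF on the remaining variables which is equivalent to $\exists S\,F$. It describes an ideal step 2.

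The index $q\in\{2,3\}$ records the trivial ceiling

$$N_q(F,S)\le q^{\,n-|S|}.\tag{1}$$

The *$q$-peak* of an elimination order is the maximum of $N_q(F,S)$ over its initial segments $S$. The main result is that no order need keep the peak appreciably below the ceiling.

**Theorem 1.** *For every $\varepsilon>0$ there are $c>0$ and $\gamma\in(0,1)$ with the following property. For all large $n$ there is a satisfiable 4-CNF $F$ on $n$ variables, with at most $cn$ clauses, such that every set $S$ of $\lfloor\gamma n\rfloor$ variables satisfies*
$$N_3(F,S)\ge3^{(1-\varepsilon)n}\qquad\text{and}\qquad N_2(F,S)\ge2^{(1-\varepsilon)n}.$$

The width 4 cannot be lowered, and $c$ must depend on $\varepsilon$ even if wider clauses are allowed.

**Theorem 2.** *Let $q\in\{2,3\}$.*

*(a) Every 3-CNF on $n$ variables has an order with $q$-peak at most $n+(2n+1)^2(q^3-1)^{n/3}$. This is $O(2.963^n)$ for $q=3$ and $O(1.913^n)$ for $q=2$.*

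*(b) For every $c$ there is $\varepsilon>0$ such that, for large $n$, every CNF of any width with $n$ variables and at most $cn$ clauses has an order with $q$-peak at most $q^{(1-\varepsilon)n}$.*

**Corollary.** *Let $m=m(n)$, $k=k(n)$ and $q\in\{2,3\}$. Maximize the $q$-peak of the best order over all $k$-CNFs with $n$ variables and at most $m$ clauses. This maximum is $q^{\,n-o(n)}$ if and only if $m/n\to\infty$ and $k\ge4$ for all large $n$.*

Indeed, if both conditions hold, Theorem 1 applies for every $\varepsilon$. If one fails, Theorem 2 applies for infinitely many $n$.

For the worst order the exponent can be found for all $m$ and $n$. Put

$$B(m,n)=\min\{2^m,\ (3/2)^m(4/3)^n,\ 3^n\}.\tag{2}$$

The three terms give the minimum for $m\le n$, for $n\le m\le2n$ and for $m\ge2n$, respectively.

**Theorem 3.** *Every CNF $F$ with at most $m$ clauses and at most $n$ variables satisfies $N_3(F,S)\le B(m,n)$ for all $S$. If $n'=\min(m,n)$ is large, there are a 3-CNF $F$ within these limits and a set $S$ with*
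$$N_3(F,S)\ge B(m,n)\,2^{-O(\sqrt{n'\log n'})}.$$

I first describe exactly which clauses survive. Then I treat the worst order, because its construction is the building block for Theorem 1.

### *Equations.*

For a clause $D$, write $D\cap S$ for its literals on variables of $S$, and $D\setminus S$ for the other literals. For a clause $C$ without variables of $S$, define

$$F[S,C]=\{D\cap S:\ D\in F,\ D\setminus S\subseteq C\}.\tag{3}$$

The next lemma is a form of the known order independence of elimination (see [12, Lemma 28] and the references there).

**Lemma 1.** *Let $G$ result from $F$ by eliminating $S$, using (i) always and (ii) at any moments.*

*(a) $G$ contains a subclause of $C$ if and only if $F[S,C]$ is unsatisfiable. Hence $N_3(F,S)$ counts the inclusion-minimal clauses $C$ for which $F[S,C]$ is unsatisfiable.*

*(b) Every clause of $G$ is either a clause of $F$, or a union $\bigcup_{D\in I}(D\setminus S)$, where $I\subseteq F$ and every $D\in I$ has a variable in $S$.*

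*Proof.* (a) Fix $S$ and $C$, and follow $F'[S,C]$ as $F'$ runs through the intermediate formulae. Two clauses contributing to it cannot clash outside $S$, because $C$ has no complementary pair. So eliminating $v\in S$ from $F'$ has the effect of eliminating $v$ from $F'[S,C]$. Likewise, (ii) can remove only a redundant clause from $F'[S,C]$. Neither operation changes satisfiability. At the end, $G[S,C]$ is unsatisfiable exactly if it contains the empty clause, that is, if $G$ contains a subclause of $C$.

(b) This follows by induction. Both parents of a new clause contain the eliminated variable, and the new clause is their union with that variable removed. ∎

Thus the effect of orthogonality can be bounded by counting unions.

**Lemma 2.** *A formula with at most $m$ clauses and at most $n$ variables has at most $f(m,n)=(3/2)^m(4/3)^n$ distinct unions of subfamilies which contain no complementary pair. The empty union is included.*

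*Proof.* Use induction on $n$. If no variable occurs with both signs, the number is at most $2^{\min(m,n)}\le f(m,n)$. Otherwise let $v$ occur $r$ times and $\bar v$ occur $s$ times, say with $r\ge s\ge1$.

At most $f(m-r-s,n-1)$ unions avoid the variable. A union containing $v$ uses none of the $s$ opposite clauses, so there are at most $f(m-s,n-1)$ such unions. If $r=1$, the single clause with $v$ must be used, and this bound improves to $f(m-r-s,n-1)$. The same reasoning applies to $\bar v$. The total, divided by $f(m,n-1)$, is therefore at most

$$\begin{aligned}
3(2/3)^2&=4/3&&\text{if } r=s=1,\\
2(2/3)^3+2/3&=34/27&&\text{if } r\ge2,\ s=1,\\
(2/3)^4+2(2/3)^2&=88/81&&\text{if } r,s\ge2.
\end{aligned}\tag{4}$$

None of these exceeds $4/3$. ∎

By Lemma 1(b), every surviving clause is a union of some of the clauses $D\setminus S$. Lemma 2 and the trivial bounds $2^m$ and $3^n$ now give the upper bound in Theorem 3.

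### *Modules.*

The lower bounds combine three familiar ideas. Symmetric functions can have very many prime implicants [8]. A disjunction over disjoint blocks multiplies such counts, as in [10]. A table can be addressed by few row and column variables, as in Chen's product encoding [13].

A *module* $M$ has parameters $a,b,\alpha,\beta$. Its *data variables* $x_{ij}$ form a table with $a$ rows and $b$ columns. All its other variables are *working variables*. These include an entry $z$, an exit $z'$, row selectors $g_1,\dots,g_a$, and two vectors $y,y'$ of length $b$. The *data clauses* are

$$\bar g_i\vee\bar y_j\vee x_{ij},\qquad \bar g_i\vee\bar y'_j\vee\bar x_{ij}.\tag{5}$$

The *control clauses* contain only working variables. They express the following condition.

> (P) If $z=1$ and $z'=0$, then some $g_i$ is 1, the vector $y'$ is the complement of $y$, and $y$ has fewer than $\alpha$ ones or fewer than $\beta$ zeros.

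Ones can be counted by a circuit of linear size [14], so (P) has a circuit with $O(a+b)$ binary gates. Introducing one variable per gate gives a 3-CNF of size $O(a+b)$ whose solutions project exactly onto the solutions of (P). The zero vector satisfies (P). After negating suitable gate variables, the zero assignment therefore satisfies this 3-CNF.

Next, rewrite each control clause with three literals on three fresh variables, and tie each fresh variable to the one it replaces by two implications. The zero assignment is still a solution. After adding dummy variables, the working variables can be partitioned into $O(a+b)$ ordered *triples* so that:

> (W) Every control clause has a negative literal. If it has three literals, its variables form one of the triples.

For a clause $C$ on the data variables, let $M[C]$ be the formula (3) with $S$ the set of working variables. Call a row *full* in $C$ if $C$ has at least $\alpha$ negative and at least $\beta$ positive literals in that row.

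**Lemma 3.** *$M[C]$ has a solution with $z=z'=0$ and a solution with $z=z'=1$. It has a solution with $z=1$, $z'=0$ if and only if some row is not full.*

*Proof.* If $z=z'$, put all $g_i=0$. Suppose a solution has $z=1$, $z'=0$, and take $i$ with $g_i=1$. By (5) and (P), a literal $x_{ij}\in C$ forces $y_j=0$, and a literal $\bar x_{ij}\in C$ forces $y_j=1$. So row $i$ is not full.

Conversely, select only one row, which is not full. If it has fewer than $\alpha$ negative literals, put $y_j=1$ exactly at those literals. Otherwise it has fewer than $\beta$ positive literals; put $y_j=0$ exactly at those. With $y'$ the complement of $y$, this extends to a solution. ∎

The lemma also applies to assignments of the data variables, by taking $C$ to be the set of false literals. A row is then full if it has at least $\alpha$ ones and $\beta$ zeros.

### *Iteration in the worst order.*

I now prove the lower bound in Theorem 3. Put $n_3=\min(m,2n)-n'$ and $n_2=n'-n_3$. These numbers are nonnegative, and

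$$B(m,n)=3^{n_3}2^{n_2},\qquad n_3+n_2\le n,\qquad 2n_3+n_2\le m.$$

Let $a=\lceil\sqrt{n'/\log n'}\rceil$, $b_3=\lfloor n_3/a\rfloor$, $b_2=\lfloor n_2/a\rfloor$ and $b=b_2+b_3$. Take a module with $a-K$ rows and $b$ columns, where $K$ is a large absolute constant. Omit the second clause of (5) in the last $b_2$ columns, and add the unit clauses $z$ and $\bar z'$.

Since $a\le b$, the resulting formula $F$ has at most $n-Kb+O(b)\le n$ variables and at most $m-Kb+O(b)\le m$ clauses. Let $S$ be its set of working variables.

A row supports $3^{b_3}2^{b_2}$ clauses without negative literals in the last $b_2$ columns. Choose $\alpha,\beta$ so that at least a fraction $(b+1)^{-2}$ of these have exactly $\alpha$ negative and $\beta$ positive literals. Choose one such clause in each row, and let $C$ be their union. The omitted clauses play no role for $C$ or its subclauses. By Lemma 3, $C$ is therefore minimal with $F[S,C]$ unsatisfiable. Lemma 1 gives

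$$N_3(F,S)\ge\left(\frac{3^{b_3}2^{b_2}}{(b+1)^2}\right)^{a-K}\ge B(m,n)\,6^{-a}\,3^{-Kb}\,(b+1)^{-2a}.\tag{6}$$

Both $b$ and $a\log(b+1)$ are $O(\sqrt{n'\log n'})$. This proves Theorem 3. ∎

### *Iteration in the best order.*

The last example collapses if its data variables are eliminated first. For Theorem 1, every set of $\lfloor\gamma n\rfloor$ variables must supply the working variables of a long chain of modules. I therefore lay out many chains and guard their clauses by switch variables. Selector variables were used to defeat all variable orders of decision diagrams by Segerlind [15].

There are two difficulties here. Only a small fraction of the variables may be spent on switches. Moreover, the procedure may eliminate the switches themselves, so these too must be able to serve as working variables.

Fix $0<\varepsilon\le1/100$. I prove Theorem 1 with $18\varepsilon$ in place of $\varepsilon$. Put

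$$\Delta=\lceil2/\varepsilon^2\rceil,\qquad\Lambda=2\Delta+4,\qquad\gamma=\frac{\varepsilon^2}{2\Lambda},\qquad h=\lceil\varepsilon n\rceil.$$

**Chains which tolerate faults.** Graphs of the following kind were constructed by Alon and Chung [16]. The search argument is from [17].

**Lemma 4.** *For all large $t$ there is a graph $\Gamma$ with $t$ vertices and at most $\Delta t$ edges in which every set of $t'$ vertices contains a path with at least $t'-2\varepsilon t$ vertices.*

*Proof.* Choose $\Delta t$ edges independently at random. Since $3^te^{-\varepsilon^2\Delta t}<1$, there is a choice in which any two disjoint sets of size at least $\varepsilon t$ are joined by an edge. Run depth-first search on the given $t'$ vertices. At some moment the finished and the unvisited vertices are equally many. No edge joins these two sets, so each has fewer than $\varepsilon t$ elements. The remaining vertices are on the stack and form a path. ∎

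**Traps.** Divide the variables into eight sets $H_0,\dots,H_7$ of size $h$ and a remainder $X$. Indices are read modulo 8. The formula $F$ will be the union of nine *traps*. Each trap has a host $U$, a switch pool $W$, a key pool $W'$, and an integer parameter $L$:

| trap | $U$ | $W$ | $W'$ | $L$ | index set |
|---|---|---|---|---|---|
| main trap | $X$ | $H_0$ | $H_4$ | $L_1$ | $\{0,4\}$ |
| trap $i$, $0\le i\le7$ | $H_i$ | $H_{i+1}$ | $H_{i+3}$ | $L_2$ | $\{i,i+1,i+3\}$ |

The constant $L_1$ is large in terms of $\varepsilon$, the constant $L_2$ is large in terms of $L_1$, and $n$ is large in terms of both. The residues $\pm1,\pm2,\pm3,4$ are distinct modulo 8. Hence

$$\text{the index sets of two different traps share at most one element.}\tag{7}$$

Consider one trap, and put

$$b=L^2,\qquad t=\lfloor(1-10\varepsilon)n/b^2\rfloor,\qquad d=\lfloor h/(\Lambda t)\rfloor.$$

For large $L$ we have $\Lambda t\le h$, so $dt\ge h/(2\Lambda)$. Consequently

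$$\gamma n\le\varepsilon dt\qquad\text{and}\qquad dt\le n.\tag{8}$$

For $q=2,3$, let $M_q$ be the module with $b$ rows, $b$ columns and

$$\alpha=\beta=\alpha_q=\lfloor(1-\varepsilon)b/q\rfloor.$$

By padding and renaming, let $M_2$ and $M_3$ have the same data variables, the same $z,z'$ and the same $\kappa b$ triples. Here $\kappa$ is an absolute constant.

The trap consists of $d$ *layouts*. Each layout has $t$ modules, one for each vertex of the graph $\Gamma$ of Lemma 4. A module $\mu$ has the following groups of clauses:

- the clauses of $M_2$;
- the clauses of $M_3$;
- the start clause $z_\mu$;
- the end clause $\bar z'_\mu$;
- for each neighbour $\nu$ of $\mu$, a group consisting of the link clause $\bar z'_\mu\vee z_\nu$.

Every group receives its own *switch* from $W$. The whole trap needs at most $d\Lambda t\le h$ switches, so they can all be distinct.

The variables of the modules are placed as follows. Every triple receives $L$ *slots*. A slot consists of an ordered triple of *slot variables* from $U$ and one *key* from $W'$. Within one layout all slot variables and keys are distinct. A layout has $t\kappa bL\le\kappa n/L$ slots. Its $tb^2$ data variables are distinct elements of $X\setminus Z$, where $Z$ is a reserved set, specified below, which depends on the layout. Different layouts may reuse slot variables, keys and data variables.

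**The clauses of the trap.** Take any clause of any group. Choose one slot for each triple it touches, and replace its working variables by the corresponding slot variables. Add the negated switch of the group. If the original clause has at most two literals and one of them is positive, add also the negated key of the slot used for that literal. The trap contains all the *copies* obtained in this way.

By (W), an original clause with at most two literals has at most one positive literal. So every copy has at most four literals. Each switch guards $O(b^2L^2)=O(L^6)$ copies, and thus $F$ has $O_\varepsilon(n)$ clauses. The zero assignment satisfies $F$. We shall also need the following observation.

> (G) Every copy contains a negated switch from $W$. A copy of a start clause also contains a negated key from $W'$. Every other copy also contains a negated slot variable from $U$.

**Reserved sets.** For a layout of the main trap, $Z$ is its set of slot variables. The main trap is built first.

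Now take a layout of another trap. It has at most $5\kappa n/L_2$ slot variables, keys and switches in total. Whenever one of these is also a switch of the main trap, put into $Z$ all slot variables of the main-trap copies guarded by that switch. This adds at most $3\kappa L_1^3$ variables each time.

In the two cases $|Z|$ is at most $3\kappa n/L_1$ and $15\kappa^2L_1^3n/L_2$, respectively. Both are at most $\varepsilon n$ by the choice of constants. Hence $|X\setminus Z|\ge(1-10\varepsilon)n\ge tb^2$, and there is room for the data variables.

**Placement.** Given a set $S$, call a slot *usable* if its three slot variables lie in $S$ and its key does not. Call a row *crowded* if more than $\varepsilon b$ of its variables lie in $S$.

**Lemma 5.** *The variables of each trap can be placed so that the following holds for every $S$ with $|S|\le\gamma n$ and $|S\cap U|\ge\gamma n/10$. Fewer than $\varepsilon dt$ of the trap's $dt$ modules have a triple without a usable slot, and fewer than $\varepsilon dt$ have a crowded row.*

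*Proof.* Fix the switches arbitrarily. Independently for each layout, draw the slot variables and keys uniformly without repetition. Then draw the data variables from $X\setminus Z$ in the same way. Fix $S$, and put $j=\lceil\varepsilon dt\rceil$. By (8), $j\ge\gamma n$.

For large $L$, a layout uses at most $\gamma n/20$ slot variables and at most $h/4$ keys. Also $|S|\le h/4$. Whatever slots have been drawn before, the next one is therefore usable with probability at least $\theta=(\gamma/20)^3/2$. So $j$ specified triples all lack a usable slot with probability at most $e^{-\theta Lj}$.

Next specify $j$ rows in distinct modules, and draw their entries before the other data variables. This takes at most $tb\le n/b$ draws per layout. Each of these draws has at least $n/2$ candidates, and so falls in $S$ with conditional probability at most $2\gamma$. With $u=\lceil\varepsilon b\rceil$, all $j$ rows are crowded with probability at most

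$$\left[\binom bu(2\gamma)^u\right]^j\le(2e\gamma/\varepsilon)^{uj}\le e^{-\varepsilon bj}.$$

There are at most $2^n$ sets $S$ and at most $2^{dt}\le2^n$ sets of modules. The probability that the lemma fails is thus at most

$$4^n\left[(\kappa L^2e^{-\theta L})^j+(L^2e^{-\varepsilon L^2})^j\right].$$

Since $j\ge\gamma n$, and $\gamma,\theta$ do not depend on $L$, this is less than 1 for large $L$. ∎

Fix such placements. The formula $F$ is now defined.

**Finding a chain.** Let $S$ be any set of $\lfloor\gamma n\rfloor$ variables, and let $q\in\{2,3\}$. One of the nine hosts contains at least $\gamma n/10$ elements of $S$. Call its trap *active*.

A module of the active trap is *spoiled* if it has a triple without a usable slot, a crowded row, or a switch in $S$. By Lemma 5 and (8), at most $3\varepsilon dt$ modules are spoiled. So some layout has at most $3\varepsilon t$ spoiled modules. By Lemma 4 it contains a path of at least $(1-5\varepsilon)t$ unspoiled modules.

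The *chain* consists of the $M_q$-groups of these modules, the forward links along the path, the start clause of the first module and the end clause of the last. Choose one usable slot for each triple of these modules.

Let $T$ be the clause consisting of the negated switches of the chain and the negated keys of the chosen slots. It has no variable in $S$. Let $Y$ be the set of data variables of the chain which lie outside $S$. Every row keeps at least $(1-\varepsilon)b\ge q\alpha_q$ variables in $Y$.

**Lemma 6.** *If $C$ is a clause on $Y$ in which every row of the chain is full, then $F[S,T\cup C]$ is unsatisfiable.*

*Proof.* On the chosen slots, this formula contains the start clause, the links and the end clause of the chain, and the formula $M_q[C]$ of each of its modules. In a solution, consider the first module with exit 0. It exists by the end clause, and its entry is 1 by a link or the start clause. This contradicts Lemma 3. ∎

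Let $\rho$ assign 1 to the variables of $T$, and 0 to all other variables outside $S\cup Y$. Let $\Phi$ be the function of $Y$ obtained by restricting $\exists S\,F$ by $\rho$. The next lemma shows that the rest of $F$ does not disturb the chain.

**Lemma 7.** *$\Phi$ is false exactly when every row of the chain has at least $\alpha_q$ ones and at least $\alpha_q$ zeros within $Y$.*

*Proof.* If every row has this property, apply Lemma 6 to the set $C$ of false literals on $Y$. All literals of $T\cup C$ are false, so $\Phi$ is false.

Suppose instead that some row has too few ones or too few zeros. Give its variables in $S$ the value 0 or 1, respectively, so that the whole row is not full. Set the other data variables of the chain which lie in $S$ to 0. By Lemma 3 the chain has a solution: take $(z,z')=(1,1)$ before the module with this row, $(1,0)$ in it, and $(0,0)$ after it.

Write these values into the chosen slots, and set the rest of $S$ to 0. Together with $\rho$, this assigns all variables. The value 1 occurs only on variables of $T$, chosen slot variables and data variables of the chain. I check that all clauses of $F$ hold.

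*Copies in the active trap.* A copy whose switch is not in $T$ is satisfied by that switch. A copy of a chain clause which uses only chosen slots is satisfied by construction. Any other copy of a chain clause uses an unchosen slot of the same layout. The variables and the key of that slot are 0, so the copy holds if it has a negative literal in the slot. By (5) and (W), this is always so when the original clause has three literals. In the remaining case the slot carries the positive literal of a shorter clause, and the copy is satisfied by the negated key.

*Copies in an inactive trap $i$.* By (G), the copy has negative literals in two different sets among $H_i,H_{i+1},H_{i+3}$. By (7), the active trap does not use one of these two sets. All variables in that set are 0.

*Copies in the main trap, when it is inactive.* A copy of a start clause has negative literals in $H_0$ and $H_4$, and (7) applies again. Any other copy holds if its switch is 0. If its switch is 1, that switch is a slot variable, key or switch of the layout of the chain. The slot variables of the copy then lie in the reserved set $Z\subseteq X$ of that layout. They are not data variables of the chain, so they are 0. By (G), one of them occurs negatively. ∎

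**Counting.** Let $R\ge(1-5\varepsilon)tb$ be the number of rows in the chain, and write $\alpha=\alpha_q$. The central multinomial coefficient satisfies

$$A_q:=\frac{(q\alpha)!}{(\alpha!)^q}\ge\frac{q^{q\alpha}}{(b+1)^2}\ge q^{(1-2\varepsilon)b}$$

for large $b$. Also $tb^2\ge(1-11\varepsilon)n$ for large $n$. Therefore

$$A_q^{\,R}\ge q^{(1-18\varepsilon)n}.\tag{9}$$

Take $q=3$. At least $A_3^R$ clauses $C$ on $Y$ have exactly $\alpha$ positive and $\alpha$ negative literals in every row. By Lemmas 6 and 1, for each such $C$ the formula produced by SPLIT contains a clause $E\subseteq T\cup C$. Since $\rho$ falsifies $T$, the function $\Phi$ implies $E\cap C$.

By Lemma 7, $\Phi$ implies no proper subclause of $C$. Indeed, such a subclause has fewer than $\alpha$ literals of one sign in some row, so it is falsified by an assignment with too few ones or zeros in that row. Hence $E\cap C=C$. Different clauses $C$ thus give different clauses $E$, and $N_3(F,S)\ge A_3^R$.

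Take $q=2$. A CNF for $\exists S\,F$ restricts to a CNF for $\Phi$ with no more clauses. At least $A_2^R$ assignments of $Y$ have exactly $\alpha$ ones in every row. Each of them falsifies $\Phi$, and hence falsifies some clause $E$ of that CNF.

Changing any 1 to 0 makes $\Phi$ true, so $E$ contains the negation of every variable with value 1. It has no other negative literal, because it is falsified. Thus $E$ determines the assignment, and $N_2(F,S)\ge A_2^R$.

Together with (9), this proves Theorem 1. ∎

### *Influence of width and density.*

It remains to prove Theorem 2. Throughout, $G$ is the formula obtained by eliminating $S$ with exhaustive use of (i) and (ii).

**Width three.** Take a maximal family $D_1,\dots,D_\ell$ of variable-disjoint clauses of $F$ with three literals. Let $H$ be the set of their variables, so that $\ell\le n/3$. Eliminate the variables outside $H$ first.

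Initially every clause has at most two literals outside $H$. Elimination of a variable outside $H$ preserves this property, and after all of them are gone it is trivial. So at any moment there are at most $(2n+1)^2$ possibilities for the part of a clause outside $H$.

Call $D_i$ *intact* if it has no variable in $S$. By Lemma 1, $G$ contains a subclause of each intact $D_i$. Hence a clause of $G$ which contains $D_i$ must equal it. Apart from the $D_i$ themselves, a clause of $G$ has at most 26 possible patterns on the variables of an intact $D_i$, and at most 9 on those of any other $D_i$. Thus

$$N_3(F,S)\le\ell+(2n+1)^2\,26^\ell.$$

For $N_2$, keep the intact $D_i$. At most $7^\ell$ assignments of $H\setminus S$ satisfy them. For each such assignment, take the clauses of the restriction of $G$, and extend each by all literals on $H\setminus S$ which the assignment falsifies. The resulting CNF is equivalent to $G$ and has at most $\ell+(2n+1)^2\,7^\ell$ clauses. This proves part (a). ∎

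**Bounded density.** The argument labels each derived clause by a small subfamily of input clauses, in the manner of Kleitman and Winston [18]. Assume $c\ge1$, and put $\delta=1/(8c)$. Choose a positive integer $K$ with $(ecK)^{1/K}\le2^{\delta/2}$, and put $\eta=1/(8Kc)$. Call a clause of $F$ *short outside* a set $A$ if it has fewer than $K$ variables outside $A$.

Start with $H=\emptyset$. Suppose there is a set $A$ of at most $\delta n$ variables such that more than $n/4$ clauses are short outside $A$ but not short outside $H$. Then replace $H$ by $H\cup A$, and repeat. Each round makes more than $n/4$ further clauses short outside $H$. So the process stops after fewer than $4c$ rounds, with $|H|\le n/2$.

The clauses short outside $H$ have at most $Kcn$ literal occurrences on the at least $n/2$ variables outside $H$. Let $S_0$ consist of the $\lfloor\eta n\rfloor$ variables outside $H$ with the fewest such occurrences. Then $S_0$ meets at most $2Kc\eta n=n/4$ of these clauses. Eliminate $S_0$ first. Once this is done, (1) gives the bound $q^{\,n-\lfloor\eta n\rfloor}$. It remains to treat $S\subseteq S_0$.

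Write a clause of $G$ which is not in $F$ as $\bigcup_{D\in I}(D\setminus S)$, according to Lemma 1(b). Select clauses from $I$ one by one, as long as some clause adds at least $K$ new variables to those selected. Call the selected family $J$ the *label* of the clause, and let $A$ be its set of variables. Then $|J|\le n/K$, and every member of $I$ is short outside $A$. There are at most $(ecK)^{n/K}\le2^{\delta n/2}$ labels. Consider all clauses with a given label.

- If $|A|>\delta n$, they all have the same literal on each variable of $A\setminus S$. So there are at most $3^{(1-\delta)n}$ of them. Their conjunction is false on at most $2^{(1-\delta)n}$ assignments, and can be written with that many clauses.
- If $|A|\le\delta n$, each member of $I$ is of one of two kinds. Either it is short outside $H$ and meets $S_0$, or it is short outside $A$ but not outside $H$. Each kind has at most $n/4$ members. So there are at most $2^{n/2}\le2^{(1-\delta)n}$ clauses with this label.

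Summing over the labels gives

$$N_q(F,S)\le cn+2^{\delta n/2}q^{(1-\delta)n}\le cn+q^{(1-\delta/2)n}.\tag{10}$$

Since $\eta\le\delta$, part (b) follows with $\varepsilon=\eta/3$. ∎

### *Discussion.*

These are worst-case results. They do not locate a transition for random formulae, nor for the idealized homogeneous formulae of [1]. They do show what the parameters $m,n,k$ alone can guarantee. Schuh mentions $m2^n$ as a bound whose violation signals runaway. Let $m=\lfloor cn\rfloor$ with $c$ fixed and $n$ large, and count distinct clauses. By Theorem 3, for any $k\ge3$, some formula and order exceed this bound exactly when $c>1$. By Theorem 1, a 4-CNF can exceed it under every order once $c$ is a sufficiently large constant. Neither guarantee extends to a superlinear curve such as $m\sim n^{1.95}$.

Better simplification does not move the boundary in the Corollary. The lower bound for $N_3$ used only logical equivalence and the "if" direction of Lemma 1(a). Both survive the addition of implied clauses, and hence the replacement of a clause by an implied subclause. The bound for $N_2$ covers every equivalent rewriting on the remaining variables. Such rewriting lowers the base from 3 to 2, and the region in which the ceiling is attained stays the same.

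The bounds do not cover steps which introduce new variables or preserve satisfiability only. The formulae of Theorem 1 are satisfied by the zero assignment, so their hardness is a property of elimination. The exact growth base of the best order for $k=3$ remains open. For $N_3$ it is greater than 1 by [4] and at most $26^{1/3}$ by Theorem 2, and I do not know whether it exceeds 2.

### *References.*

[1] B. R. Schuh, Easy/Hard-Transition in k-SAT, arXiv preprint, November 2014.

[2] M. Davis and H. Putnam, A computing procedure for quantification theory, J. ACM 7 (1960).

[3] Z. Galil, On the complexity of regular resolution and the Davis–Putnam procedure, Theoret. Comput. Sci. 4 (1977).

[4] V. Chvátal and E. Szemerédi, Many hard examples for resolution, J. ACM 35 (1988).

[5] C. Beck and R. Impagliazzo, Strong ETH holds for regular resolution, STOC 2013.

[6] I. Bonacina and N. Talebanfard, Strong ETH and resolution via games and the multiplicity of strategies, Algorithmica 79 (2017).

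[7] R. Dechter and I. Rish, Directional resolution: the Davis–Putnam procedure, revisited, KR 1994.

[8] A. K. Chandra and G. Markowsky, On the number of prime implicants, Discrete Math. 24 (1978).

[9] R. H. Sloan, B. Szörényi and G. Turán, On k-term DNF with the largest number of prime implicants, SIAM J. Discrete Math. 21 (2008).

[10] P. B. Miltersen, J. Radhakrishnan and I. Wegener, On converting CNF to DNF, Theoret. Comput. Sci. 347 (2005).

[11] P. Liberatore, The ghosts of forgotten things: a study on size after forgetting, arXiv:2005.04123.

[12] O. Kullmann and X. Zhao, On Davis–Putnam reductions for minimally unsatisfiable clause-sets, arXiv:1202.2600.

[13] J. Chen, A new SAT encoding of the at-most-one constraint, ModRef 2010.

[14] I. Wegener, The Complexity of Boolean Functions, Wiley–Teubner, 1987.

[15] N. Segerlind, On the relative efficiency of resolution-like proofs and ordered binary decision diagram proofs, CCC 2008.

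[16] N. Alon and F. R. K. Chung, Explicit construction of linear sized tolerant networks, Discrete Math. 72 (1988).

[17] I. Ben-Eliezer, M. Krivelevich and B. Sudakov, The size Ramsey number of a directed path, J. Combin. Theory Ser. B 102 (2012).

[18] D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982).
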